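# On the Memory Cost of Model-Free Algorithms for Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** V-learning finds an $\epsilon$-approximate coarse correlated equilibrium (CCE) of a Markov game with a number of episodes that is only logarithmic in the number of agents. Its output policy, however, replays the learning history, so each agent stores on the order of $1/\epsilon^2$ bits. We show that the optimal order is $\widetilde\Theta(1/\epsilon)$. Every decentralized learner needs $\widetilde\Omega(1/\epsilon)$ bits at some agent, however the policy is encoded, unless its sample complexity is polynomial in the number of agents. At near-optimal sample complexity, $\widetilde\Omega(S/\epsilon)$ bits are needed in games with $S$ states, even with centralized training. Conversely, we give a version of stage-based V-learning that keeps the original sample complexity and whose memory grows only as $\widetilde O(1/\epsilon)$. It rests on an adversarial bandit algorithm whose $T$ rounds of play can be replayed from about $\sqrt T$ bits.

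## 1 Introduction

Space efficiency is one of the main reasons to prefer model-free reinforcement learning. Single-agent Q-learning keeps one table, whose number of entries does not depend on the target accuracy. Mao, Yang, Zhang and Başar (2021) cite this advantage in motivating their algorithms for decentralized multi-agent reinforcement learning (MARL). Their stage-based V-learning finds an $\epsilon$-approximate CCE in $K=\widetilde O(H^5SA/\epsilon^2)$ episodes, where $H$ is the horizon, $S$ is the number of states, and $A$ is the size of the largest individual action space. The agents use a common random seed only after learning has ended.

The tables that this algorithm updates are small, but its output is not. The guarantee concerns a *certified policy*, which samples past episodes and repeats the behavior prescribed in them. Even if each agent keeps just one sampled action and one episode index per step, it stores $\widetilde\Theta(KH)$ bits. Thus the policy is as large as the data set.

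Small equilibria do exist. Rounding a Markov Nash equilibrium gives an $\epsilon$-approximate CCE with $\widetilde O(HSA)$ bits per agent. In this paper, we ask how small an equilibrium can be if it also has to be learned from few samples.

**Contributions.**

1. We show that a decentralized learner for $N$ agents needs either $\epsilon N^{\Omega(1)}$ episodes or $\widetilde\Omega(1/\epsilon)$ bits at some agent, already with one state and two actions (Theorem 1). The proof uses the fact that each agent has only local information.
2. We show that any learner using $\widetilde O(S/\epsilon^2)$ episodes, even a centralized one, needs $\widetilde\Omega(S/\epsilon)$ bits at some agent (Theorem 2).
3. We reduce the memory of stage-based V-learning from $\widetilde O(H^6SA/\epsilon^2)$ to $\widetilde O(H^4SA/\epsilon+H^2S^2)$ bits, with the same sample complexity (Theorem 3).

These results settle the dependence on $\epsilon$ up to logarithmic factors. For one-step games with two actions and near-optimal sample complexity, the bounds match at $\widetilde\Theta(S/\epsilon)$.

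**Related Work.** Certified policies are due to Bai, Jin and Yu (2020). They were used in general-sum games by Jin et al. (2021), Song, Mei and Bai (2021), and Mao et al. (2021). Jin et al. note that their output takes space linear in $K$. Li et al. (2025) study memory-efficient self-play with tables indexed by joint actions. Optimistic dynamics produce shorter histories (Daskalakis, Fishelson and Golowich, 2021; Yorulmaz and Başar, 2025), but they use exact expected payoffs, and their bounds are polynomial in $N$.

Another line of research bounds the support size of correlated equilibria (Babichenko, Barman and Peretz, 2013; Balko et al., 2026; Soleymani et al., 2026), or proves that mixtures of few product policies are hard to find (Foster, Golowich and Kakade, 2023). Such results do not give lower bounds on description length, because a short program can describe a very large mixture. Memory–regret trade-offs for experts (Peng and Rubinstein, 2023) concern the number of actions and do not require the history to be kept. Algorithms that rarely switch actions have short histories, but they need an oblivious adversary (Altschuler and Talwar, 2018), and the other agents in a game are not oblivious. We know of no earlier lower bound polynomial in $1/\epsilon$ for arbitrarily encoded policies.

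## 2 Preliminaries

We consider an $N$-player episodic Markov game with horizon $H$, $S$ states, at most $A$ actions per agent, and initial distribution $\rho$. The rewards $r_{h,i}(s,\boldsymbol a)\in[0,1]$ are deterministic, and the transition kernels are $P_h(\cdot\mid s,\boldsymbol a)$. The notation $\widetilde O,\widetilde\Omega$ hides logarithmic factors.

**Learners.** A learner interacts with an unknown game for $K$ episodes. It is *decentralized* if each agent sees only the states and its own actions and rewards, and the agents' random coins are independent. The agents may run different programs and may know $N$, $K$ and $\epsilon$. A *centralized* learner sees everything and chooses the joint actions.

**Policy size and memory.** After learning, agent $i$ holds a string $W_i\in\{0,1\}^m$. To execute the policy, a fresh common seed $z$ of arbitrary length is drawn from a fixed distribution. It includes any private randomness used in execution. Agent $i$ then plays $f_i(W_i,z,\text{history})$, where $f_i$ is an arbitrary function fixed before the game is chosen.

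We call $m$ the *policy size*. The *memory* of an agent is the largest number of bits that it carries from one step to the next, and is at least the policy size. Our lower bounds concern policy size, and our upper bound concerns memory.

**Definition 1 (CCE).** The policy $\pi$ defined by $W_1,\dots,W_N$ is an $\epsilon$-CCE if $V_{1,i}^{\pi_i',\pi_{-i}}(\rho)-V_{1,i}^{\pi}(\rho)\le\epsilon$ for every agent $i$ and every policy $\pi_i'$ that does not depend on $z$. Here $V_{1,i}$ is the expected total reward, with the strings $W_1,\dots,W_N$ held fixed.

## 3 Lower Bounds on the Policy Size

In this section, $c,C>0$ are absolute constants and $\epsilon\le1/2$.

**Theorem 1 (Decentralized learning).** *Let $K\ge2$, $\epsilon\le c/\sqrt{\log(K/\epsilon)}$, and $N\ge(K/\epsilon)^C$. Suppose that a decentralized learner uses $K$ episodes and outputs an $\epsilon$-CCE with probability at least $2/3$ in every $N$-player game with $H=S=1$ and $A=2$. Then*
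$$m\ \ge\ \frac{c}{\epsilon\sqrt{\log(K/\epsilon)}}.$$

In particular, a learner with sample complexity $\mathrm{poly}(\log N,1/\epsilon)$ needs $\widetilde\Omega(1/\epsilon)$ bits already for $N=\mathrm{poly}(1/\epsilon)$.

**Theorem 2 (Centralized learning).** *Let $K=\kappa S/\epsilon^2$ with $\kappa\ge\log(3S)$. Let $\epsilon\le c/\sqrt{\kappa\log(K/\epsilon)}$ and $N\ge(K/\epsilon)^C$. Suppose that a centralized learner uses $K$ episodes and outputs an $\epsilon$-CCE with probability at least $2/3$ in every $N$-player game with $S$ states, $H=1$ and $A=2$. Then*
$$m\ \ge\ \frac{c\,S}{\kappa^{3/2}\,\epsilon\sqrt{\log(K/\epsilon)}}.$$

Both theorems also hold for correlated equilibria, which are CCE when $H=1$.

### 3.1 The Hard Games

The game contains a *clock*, which reads from the joint action how much of a secret sequence the agents know. Such progress functions are familiar from lower bounds in optimization (Nemirovski and Yudin, 1983; Arjevani et al., 2023). We use the clock to force some agents to follow a secret random walk, which they then have to store.

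The construction has two integer parameters, $L\le 8K$ and $M\le1/\epsilon$. For a large absolute constant $C_0$, set
$$\Lambda=\lceil L/\epsilon\rceil,\quad n=\lceil(K/\epsilon)^{C_0}\rceil,\quad \tau=\frac{\epsilon}{2M},\quad \lambda=\log\frac{400S\Lambda n}{\epsilon},\quad \beta=\sqrt{2M\lambda}.$$
Fix vectors $w_1,\dots,w_J\in\{\pm1\}^M$, with $J\le(2M)^4$, such that a uniformly chosen one has 4-wise independent uniform coordinates. Polynomials of degree at most three over a field of characteristic two give such a family.

**Agents.** The initial state is uniform, and all actions lie in $\{\pm1\}$. There are $\Lambda$ layers of $n$ groups each. A group has $J+2$ *roles*: one guesser, one tracker, and $J$ auditors. Any remaining agents receive zero reward and affect nobody.

**Secrets.** Each layer $\ell$ has:

- a partition of $[L]$ into consecutive, possibly empty, intervals $I_{\ell,1},\dots,I_{\ell,M}$, which may depend on the secrets of earlier layers;
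- an independent threshold $\tau_\ell$, uniform on $[\tau,2\tau]$;
- independent uniform signs $\sigma_{s,\ell,g}(u)$ for all states $s$, groups $g$, and indices $u\in[L]$.

We drop $s$ and $\ell$ when they are clear. For $u\in I_d$, let $w_j(u)$ be the $d$-th coordinate of $w_j$. Let $X_g(u)$ be the sum of $\sigma_g(u')$ over the left endpoints $u'\le u$ of the nonempty intervals. The *target* $\phi_g(u)$ is $X_g(u)/\beta$, clipped to $[-1,1]$.

**Clock.** For a role $j$ and an index $u$, define
$$Z_{\ell,j,u}(s,\boldsymbol a)=\frac1n\sum_{g=1}^n\sigma_{s,\ell,g}(u)\,a_{\ell,g,j}.$$
Layer $\ell$ *flags* $u$ if $|Z_{\ell,j,u}|>\tau_\ell$ for some role $j$. The clock of layer $\ell$ is $t_\ell(s,\boldsymbol a)=\min\{L,1+u^\ast\}$, where $u^\ast$ is the largest index flagged by an earlier layer, or $0$ if there is none. In particular, no agent can change the clock of its own layer.

**Rewards.** In group $g$ of layer $\ell$, write $b_g$, $x_g$ and $y_{g,j}$ for the actions of the guesser, the tracker and the auditors. Let $Y_g=\frac1J\sum_jw_j(t_\ell)y_{g,j}$. Each agent receives $(1+U)/2$, where
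$$U^{\rm guesser}=b_g\sigma_g(t_\ell),\qquad U^{\rm tracker}=-x_gY_g,\qquad U^{\text{auditor }j}=\tfrac12\,w_j(t_\ell)\,y_{g,j}\,\big(x_g-\phi_g(t_\ell)\big).$$

### 3.2 Outline of the Analysis

The learner can advance the clock by only one index per episode. Hence, under the output policy, some layer rarely advances it, which means that this layer does not anticipate its future signs.

In that layer, the guessers force the clock to be spread out. The auditors force each tracker to follow its target with error about $\epsilon\sqrt M$ per interval. The target moves in steps of about $1/\sqrt M$, so the tracker reveals most of these steps as long as $M\lesssim1/\epsilon$.

This requires many intervals to be visited with probability about $1/M$. For a decentralized learner, the law of the clock is essentially determined by the earlier layers, so we can take its quantiles as the partition. For a centralized learner, we use intervals of equal length. The proofs are in Appendix B.

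## 4 Stage-Based V-Learning with Small Memory

### 4.1 A Bandit Algorithm with a Short History

With two actions, the distribution of Exp3 can travel a total distance of about $\sqrt T$ in $T$ rounds. Our modification moves about as little as a random walk does.

The algorithm works in *blocks*, each starting from an *anchor* distribution $\nu$. When a block ends, the anchor takes only half of the block's step, as in the Lookahead optimizer (Zhang et al., 2019). A block that moves far then contributes a negative term to the regret, and enough of these terms pay for halving the step size. The loss estimates are those of Exp3-IX (Neu, 2015).

Let $\iota\ge\log(2AT)$ be an integer, and let $D(\mu,\nu)=-2\log\sum_a\sqrt{\mu(a)\nu(a)}$. If $A=1$ or $T<A\iota$, the agent plays, and later replays, one fixed action. Its regret is then at most $\sqrt{AT\iota}$. Otherwise, set
$$\gamma=\sqrt{\iota/(AT)},\quad\theta=\sqrt{A/T},\quad B=\lceil1/(\gamma\iota)\rceil,\quad Q=\lceil4\log A/\theta\rceil.$$

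> **Algorithm 1: Anchored Exp3-IX.** Initialize $\eta\gets\gamma$, $\nu\gets$ uniform, and $\hat L\gets0$. For $t=1,\dots,T$:
>
> 1. Play $a_t\sim\mu_t\propto\nu e^{-\eta\hat L}$, and observe the loss $l_t\in[0,1]$.
> 2. Let $\hat l_t(a)$ be $l_t\mathbb 1\{a=a_t\}/(\mu_t(a)+\gamma)$, rounded down to a multiple of $1/T$. Set $\hat L\gets\hat L+\hat l_t$ and $\mu^+\propto\nu e^{-\eta\hat L}$.
> 3. The block *escapes* if $D(\mu^+,\nu)>\theta$. If it escapes or has lasted $B$ rounds, end it: replace $\nu$ by the normalization of $\nu e^{-\eta\hat L/2}$, and set $\hat L\gets0$.
> 4. After $Q$ escapes in the current epoch, start a new epoch with $\eta\gets\eta/2$ and $\nu\gets$ uniform.

**Lemma 1.** *Let $\bar l_t(a)$ be the expected loss of action $a$ in round $t$ given the past, where the losses may be chosen adaptively.*

*(a) With probability at least $1-Ae^{-\iota}$, we have $\sum_tl_t-\min_a\sum_t\bar l_t(a)\le8\sqrt{AT\iota}$.*

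*(b) There are $O(\iota^2\sqrt{T/A})$ blocks.*

*(c) In every round, $D(\mu_t,\nu)\le\theta$ and $\mu_t\le e^{1/\iota}\nu$.*

The agent stores neither the distributions $\mu_t$ nor the actions it played. Instead, it encodes fresh samples $\tilde a_t\sim\mu_t$ by rejection sampling from the anchor, in the spirit of Harsha et al. (2010).

> **Algorithm 2: Recording a Replay.** Store every anchor. Split each block, as it unfolds, into segments of length $\max\{1,\lfloor1/(20\theta\iota)\rfloor\}$, the last possibly shorter. For each segment:
>
> 1. Draw a private key of $O(\iota^3)$ bits. Take all random bits below from Nisan's generator (Lemma 3) with this key.
> 2. In each round, draw $\tilde a_t^{\,j}\sim\nu$ for each candidate $j\in[12\iota]$. Keep only the logarithms of the running products $R_j=\prod_t\mu_t(\tilde a_t^{\,j})/\nu(\tilde a_t^{\,j})$.
> 3. At the end, accept each $j$ with probability $\min\{1,R_j/e^2\}$. Store the key, the endpoints of the segment, and the first accepted $j$ (or $j=1$ if there is none).
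>
> The *replay* $\tilde a_t=\tilde a_t^{\,j}$ is regenerated from these data when needed. Draws and logarithms use $O(\iota)$ bits of precision.

**Lemma 2.** *Algorithms 1 and 2 use $O(\iota^5\sqrt{AT})$ bits of memory. Suppose that $N$ agents run them over the same $T$ rounds. Condition on their play, and let $u_1,\dots,u_T$ be $[0,1]$-valued functions of the joint action. With probability at least $1-O(NT)e^{-\iota}$ over the keys,*
$$\Big|\sum_{t=1}^T\Big(u_t(\tilde{\boldsymbol a}_t)-\mathbb E_{\boldsymbol a\sim\times_i\mu_{t,i}}u_t(\boldsymbol a)\Big)\Big|\le3\sqrt{T\iota}.$$

### 4.2 Learning CCE

We use these subroutines in the framework of Mao et al. (2021). The visits to each pair $(h,s)$ are divided into stages of lengths $e_1=H$ and $e_{j+1}=\lfloor(1+1/H)e_j\rfloor$. Each agent initializes $\overline V_h(s)=H-h+1$.

In a stage of length $T$, each agent runs a new instance of Algorithms 1 and 2. The loss at the $t$-th visit is $1-v_t/H$, where $v_t$ is $r_{h,i}+\overline V_{h+1}(s_{h+1})$ rounded up to a multiple of $1/K$. When the stage ends, the agent sets
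$$\overline V_h(s)\gets\min\Big\{H-h+1,\ \frac1T\sum_{t}v_t+b_T\Big\},\qquad b_T=11H\sqrt{A\iota/T}.$$

The output policy first draws $k\in[K]$ uniformly. At step $h$ and state $s$, it finds the last stage of $(h,s)$ completed before episode $k$, and draws a visit $t$ of that stage uniformly. Every agent plays its replay action $\tilde a_t$, and $k$ is replaced by the episode of that visit. If there is no such stage, the agents play fixed actions and set $k=1$. All these draws use the common seed. The episode indices themselves need not be stored, as we show in Appendix C.

**Theorem 3.** *Let $\epsilon,p\in(0,1]$, and let $\iota=\lceil C\log(2NSAKH/p)\rceil$ for a large constant $C$. With $K=O(H^5SA\iota/\epsilon^2)$ episodes, this decentralized algorithm outputs an $\epsilon$-CCE with probability at least $1-p$. Each agent uses*
$$\widetilde O\big(H^4SA/\epsilon+H^2S^2\big)$$
*bits of memory, including its output. The second term is absent when $H=1$.*

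## 5 Concluding Remarks

We have shown that the storage cost of certified policies can be reduced quadratically in $1/\epsilon$, and that no decentralized learner with sample complexity $\mathrm{poly}(\log N,1/\epsilon)$ can do better, up to logarithmic factors. Our bounds do not match in $H$ and $A$, and we do not know whether the term $H^2S^2$ is necessary. Theorem 2 weakens as $K$ grows, while Theorem 1 essentially does not. It remains open whether common randomness during learning allows samples to be traded for memory.

## Appendix A: Technical Lemmas

**Lemma 3 (Nisan, 1992).** *For all $w$, $R$ and $\delta$, there is an explicit map from keys of $O((w+\log(R/\delta))\log R)$ bits to strings of $R$ bits with the following property. For every branching program of width $2^w$ that reads its $R$ input bits once and in order, the acceptance probabilities on a uniform string and on the image of a uniform key differ by at most $\delta$.*

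**Lemma 4.** *Every bounded random variable $X$ satisfies $\mathbb E|X|\cdot(\mathbb EX^4)^{1/2}\ge(\mathbb EX^2)^{3/2}$. In particular, $\frac1J\sum_j|\langle w_j,v\rangle|\ge\|v\|_2/\sqrt3$ for all $v\in\mathbb R^M$.*

*Proof.* The first claim is Hölder's inequality. By 4-wise independence, $\langle w_j,v\rangle$ has second moment $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. ∎

## Appendix B: Proofs for Section 3

We treat two settings together.

- For Theorem 1, $L=K+1$, and the partitions are chosen in Lemma 9.
- For Theorem 2, $L=\lceil7\kappa/\epsilon^2\rceil$, and all layers use one fixed partition into intervals of length at most $2L/M$.

The quantities $S,L,M,\Lambda,J,1/\tau$ are bounded by a fixed polynomial in $K/\epsilon$, and $\lambda=\Theta(\log(K/\epsilon))$. The phrase "since $n$ is large" refers to the choice of $C_0$. The game has $\Lambda n(J+2)\le(K/\epsilon)^C$ active agents. Unless stated otherwise, probabilities in the lemma statements are over the secrets and the learning process.

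**Lemma 5.** *With probability at least $0.98$, no target is clipped, and $\frac1n\sum_g|\langle q,\sigma_{s,\ell,g}\rangle|\ge\|q\|_2/6$ for all $s,\ell$ and all probability vectors $q$ on $[L]$.*

*Proof.* Given the earlier layers, each walk has at most $M$ partial sums, each of at most $M$ independent signs. By Hoeffding's inequality, clipping occurs with probability at most $2S\Lambda nMe^{-\lambda}\le0.01$.

Since $n$ is large, the following holds with probability at least $0.99$. For all $s$ and $\ell$, every product of between one and four distinct coordinates of $\sigma_g$ has average over $g$ at most $1/(2L^2)$ in absolute value. As $\|q\|_2^2\ge1/L$, the average of $\langle q,\sigma_g\rangle^2$ is then at least $\|q\|_2^2/2$, and that of $\langle q,\sigma_g\rangle^4$ is at most $4\|q\|_2^4$. Apply Lemma 4. ∎

**Lemma 6.** *With probability at least $0.97$, the output policy satisfies $\mathbb P_{s,z}(\text{some layer flags }L)\le\epsilon$.*

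*Proof.* With probability at least $0.99$, each state is visited at most $L-1$ times. This is trivial in the first setting. In the second, $L\ge6K/S$, and a Chernoff bound gives failure probability at most $S2^{-L}$. Condition on such a sequence of states.

Consider a modified run with the same coins. At the $k$-th visit to a state, it computes the clocks from the flags on indices $u<k$ only. The rewards at this visit then use only signs with index at most $k$, besides the partitions and thresholds.

In this run, the actions of layer $\ell$ at the $k$-th visit to $s$ are independent of the signs $\sigma_{s,\ell,g}(u)$ with $u\ge k$. In the second setting, this holds because the partitions are fixed. In the first setting, only the partitions of later layers depend on these signs, and later layers do not affect the observations of layers $1,\dots,\ell$. For the same reason, the output strings of layer $\ell$ are independent of its signs with index $L$.

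By Hoeffding's inequality, each corresponding $|Z_{\ell,j,u}|$ exceeds $\tau$ with probability at most $2e^{-n\tau^2/2}$. Since $n$ is large, with probability at least $0.99$ no index $u\ge k$ is flagged at any $k$-th visit. The modified run then coincides with the true run. By Markov's inequality, the output of the modified run has the stated property with probability at least $0.99$. ∎

From now on, $\mathbb E$ is over $s$ and $z$ under the output policy. Let $q_{s,\ell}$ be the law of $t_\ell$ given $s$. Define the tracking errors $\xi_{s,\ell,g}\in\mathbb R^M$ by
$$\xi_{s,\ell,g}(d)=\mathbb E\big[\mathbb 1\{t_\ell\in I_{\ell,d}\}\,(x_g-\phi_g(t_\ell))\ \big|\ s\big].$$

**Lemma 7.** *Suppose that the events of Lemmas 5 and 6 hold and that the output is an $\epsilon$-CCE. Then some layer $\ell$ satisfies*
$$\frac1S\sum_s\|q_{s,\ell}\|_2\le30\epsilon\qquad\text{and}\qquad\frac1{Sn}\sum_{s,g}\|\xi_{s,\ell,g}\|_2\le20\epsilon.$$

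*Proof.* Call layer $\ell$ *quiet* at $(s,\boldsymbol a)$ if it flags no index $u\ge t_\ell$. If no layer flags $L$, then every layer that is not quiet strictly advances the clock, so there are fewer than $L$ such layers. Hence some layer $\ell$ fails to be quiet with probability at most $\epsilon+L/\Lambda\le2\epsilon$. Fix this layer. A deviation by one of its agents leaves $t_\ell$ unchanged and raises that agent's expected $U$ by at most $2\epsilon$.

*Guessers.* When the layer is quiet, $\frac1n\sum_gb_g\sigma_g(t_\ell)\le2\tau\le\epsilon$. The guessers' average expected $U$ is therefore at most $3\epsilon$. By playing the best sign in each state, guesser $g$ obtains $\frac1S\sum_s|\langle q_s,\sigma_{s,g}\rangle|$. The average of this quantity over $g$ is thus at most $5\epsilon$, and Lemma 5 gives the first claim.

*Auditors and trackers.* Letting auditor $j$ play the best sign in each state gives
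$$\frac1S\sum_s|\langle w_j,\xi_{s,g}\rangle|\le\mathbb E\big[w_j(t_\ell)y_{g,j}(x_g-\phi_g(t_\ell))\big]+4\epsilon.$$
Letting the tracker play, in each state, an independent sign with mean $\phi_g(L)$ gives
$$\mathbb E\big[Y_g(x_g-\phi_g(L))\big]\le2\epsilon.$$
Averaging the first inequality over $j$, combining it with the second, and averaging over $g$, we obtain
$$\frac1{SnJ}\sum_{s,g,j}|\langle w_j,\xi_{s,g}\rangle|\le\mathbb E\Big[\frac1n\sum_gY_g\big(\phi_g(L)-\phi_g(t_\ell)\big)\Big]+6\epsilon.$$

No target is clipped, so the expression in brackets equals
$$\frac1{\beta J}\sum_{u}\sum_jw_j(t_\ell)Z_{\ell,j,u},$$
where $j$ ranges over the auditors and $u$ over the left endpoints greater than $t_\ell$. It is at most $2M\tau/\beta\le\epsilon$ when the layer is quiet, and it is always at most $2$. The right-hand side is therefore at most $11\epsilon$. Lemma 4 gives the second claim. ∎

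Call an interval *heavy* at $s$ if its $q_{s,\ell}$-mass is at least $1/(2M)$. Given an integer $G\ge1$, call $s$ *good for layer $\ell$* if it has at least $G$ heavy intervals and $\frac1n\sum_g\|\xi_{s,\ell,g}\|_2\le80\epsilon$. Let $C_1=16\cdot5120^2$.

**Lemma 8.** *Suppose that $G\ge C_1\epsilon^2M^3\lambda$, and that with probability at least $1/2$ some layer has at least $S/2$ good states. Then $m\ge SG/20$.*

*Proof.* On this event, choose such a layer, and choose $G$ heavy intervals at each good state. We show that the trackers' strings, with little extra information, determine most values of the walks on these intervals.

On an interval $I_d$, the walk $X_g$ is constant, and
$$\mathbb E[x_g\mid s,\ t_\ell\in I_d]=\phi_g(I_d)+\xi_{s,g}(d)/q_s(I_d).$$
At a good state, at least $7/8$ of the groups have $\|\xi_{s,g}\|_2\le640\epsilon$. On a heavy interval, the last term can reach $1/(4\beta)$ in absolute value only if $|\xi_{s,g}(d)|\ge1/(8M\beta)$. For each of these groups, this happens on at most $(5120\epsilon M\beta)^2\le G/8$ intervals. Hence the conditional mean is within $1/(4\beta)$ of the target for at least a fraction $(7/8)^2>3/4$ of the chosen triples $(s,g,d)$.

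Let $\zeta=1/(40M\beta)$. Draw $R=\lceil2\lambda/\zeta^2\rceil$ reference seeds from the law of $z$, independently of everything else. By Hoeffding's inequality, with probability at least $0.99$ they estimate every $q_s(I_d)$ and every $\mathbb E[x_g\mathbb 1\{t_\ell\in I_d\}\mid s]$ within $\zeta$. They then estimate the conditional means on heavy intervals within $8M\zeta=1/(5\beta)$. Also, with probability at least $0.99$ no target is clipped. Multiplying the estimates by $\beta$ and rounding then recovers $X_g(I_d)$ for at least $3/4$ of the chosen triples.

Given the reference seeds, these guesses are determined by a message that contains:

- the layer $\ell$ and the strings of its $n$ trackers;
- the set of chosen pairs $(s,d)$;
- for each state and reference seed, the index of the interval containing $t_\ell$.

There are at most $\Lambda\,2^{nm+SM}M^{SR}$ messages.

Now fix one message with at least $SG/2$ chosen pairs. Condition on the reference seeds and on the secrets of the layers before $\ell$. The guesses and the partition are then fixed, while the signs of layer $\ell$ are uniform. Count a guess about an empty interval as wrong. If we reveal each walk from left to right, every guess is correct with conditional probability at most $1/2$. So $3/4$ of the guesses are correct with probability at most $e^{-nSG/16}$. A union bound gives
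$$0.48\le\Lambda\,2^{nm+SM}M^{SR}e^{-nSG/16}.$$
We have $R=O(M^3\lambda^2)$. Since $n$ is large, taking logarithms and dividing by $n$ yields $m\log2\ge SG/16-S/100$. ∎

The next lemma is where decentralization is essential.

**Lemma 9.** *For $S=1$ and a decentralized learner, each partition can be chosen as a function of the secrets of earlier layers so that, with probability at least $0.99$,*
$$q_\ell(I_{\ell,d})\ge1/M-\|q_\ell\|_\infty-2\epsilon\qquad\text{for all }\ell,d.$$

*Proof.* Let $\omega$ denote either an episode or a value of the seed. We define *ideal clocks* $\bar t_\ell(\omega)$ and an *ideal run*, layer by layer. The function $\bar t_\ell$ will depend only on the secrets of earlier layers, and not on the agents' coins. Start with $\bar t_1\equiv1$.

Given $\bar t_\ell$, let $\bar q_\ell$ be the law of $\bar t_\ell(z)$. Assign each $u\in[L]$ to the interval numbered $\max\{1,\lceil M\bar q_\ell([1,u])\rceil\}$. Every interval then has $\bar q_\ell$-mass at least $1/M-\|\bar q_\ell\|_\infty$.

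In the ideal run, the rewards of layer $\ell$ in episode $k$ are computed with $\bar t_\ell(k)$ in place of $t_\ell$. Let $Z_{\ell,j,u}(\omega)$ be the statistic of the actions played in episode $\omega$, or of the actions output under seed $\omega$. Let $\bar Z_{\ell,j,u}(\omega)$ be its mean over the agents' coins. Define $\bar t_{\ell+1}$ by the same rule as $t_{\ell+1}$, with every $Z$ replaced by $\bar Z$.

Given the secrets, the groups are independent in the ideal run, because the clocks are fixed and each group's rewards depend only on its own actions. Hence $|Z-\bar Z|$ has mean at most $n^{-1/2}$. The threshold $\tau_\ell$ is independent of both statistics, so it separates $|Z|$ from $|\bar Z|$ with probability at most $1/(\tau\sqrt n)$. For each $\omega$, the true clocks of the ideal run's joint action therefore all equal the ideal clocks, except with probability
$$\delta=\Lambda L(J+2)/(\tau\sqrt n).$$

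If they agree in all $K$ episodes, the ideal run is the true run. By Markov's inequality, they agree on a set of seeds of measure at least $1-\epsilon$, except with probability $\delta/\epsilon$. Since $n$ is large, $K\delta+\delta/\epsilon\le0.01$. Outside these events, every $q_\ell$ is within total variation distance $\epsilon$ of $\bar q_\ell$, which proves the claim. ∎

**Proof of Theorem 1.** Take $G=M=\lfloor1/(\epsilon\sqrt{C_1\lambda})\rfloor$, which is at least $1$ if $c$ is small. With probability at least $2/3-0.06>1/2$, the conclusions of Lemmas 7 and 9 both hold. In the layer given by Lemma 7, every interval then has mass at least $1/M-32\epsilon\ge1/(2M)$. The single state is thus good for that layer, and Lemma 8 gives $m\ge M/20$. ∎

**Proof of Theorem 2.** Let $C_2=64\cdot120^2$. Take $M=\lfloor1/(\epsilon\sqrt{C_1C_2\kappa\lambda})\rfloor\ge1$ and $G=\lceil M/(C_2\kappa)\rceil$, so that $G\ge C_1\epsilon^2M^3\lambda$.

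The conclusion of Lemma 7 holds with probability at least $1/2$. By Markov's inequality, at least half of the states then satisfy both $\|q_s\|_2\le120\epsilon$ and $\frac1n\sum_g\|\xi_{s,g}\|_2\le80\epsilon$. Suppose that such a state has $G'$ heavy intervals. These carry mass at least $1/2$, so the Cauchy–Schwarz inequality gives
$$\tfrac14\le(120\epsilon)^2\cdot2G'L/M.$$
As $L\le8\kappa/\epsilon^2$, we get $G'\ge G$, and the state is good. Lemma 8 gives $m\ge SM/(20C_2\kappa)$. ∎

## Appendix C: Proofs for Section 4

**Proof of Lemma 1.** (a) Consider a block with anchor $\nu$, total estimated loss $\hat L$, and final distribution $\mu^+$. Let $F(\alpha)=-\alpha^{-1}\log\langle\nu,e^{-\alpha\hat L}\rangle$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\mu_t(a)\hat l_t(a)\le1$, we get
$$\sum_{t\in\text{block}}\langle\mu_t,\hat l_t\rangle\le F(\eta)+\frac\gamma2\sum_{t\in\text{block}}\|\hat l_t\|_1.$$
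Substituting $\mu^+\propto\nu e^{-\eta\hat L}$ into the definition of $D$ gives the identity
$$F(\eta)=F(\eta/2)-D(\mu^+,\nu)/\eta.$$

The terms $F(\eta/2)$ telescope over the blocks of an epoch. For any action $a$, their sum is at most the estimated loss of $a$ in that epoch plus $2\log A/\eta$. In a completed epoch, the divergences sum to at least $Q\theta\ge4\log A$.

Number the epochs $0,\dots,E$, so that epoch $j$ has $\eta=2^{-j}\gamma$. The sum of $F(\eta)$ over all blocks exceeds $\sum_t\hat l_t(a)$ by at most
$$\frac{2\log A}\gamma\Big(2^E-\sum_{j<E}2^j\Big)=\frac{2\log A}\gamma.$$
Since $l_t\le\langle\mu_t,\hat l_t\rangle+\gamma\|\hat l_t\|_1+2/T$, it follows that
$$\sum_tl_t\le\sum_t\hat l_t(a)+\frac{2\log A}\gamma+\frac{3\gamma}2\sum_t\|\hat l_t\|_1+2.\tag{1}$$

We finish as in Neu (2015). With $x=\gamma l_t\mathbb 1\{a_t=a\}/\mu_t(a)$, we have $\gamma\hat l_t(a)\le x/(1+x)\le\log(1+x)$. Hence $\exp\big(\gamma\sum_{t'\le t}(\hat l_{t'}(a)-\bar l_{t'}(a))\big)$ is a supermartingale. With probability at least $1-Ae^{-\iota}$, all actions thus satisfy $\sum_t\hat l_t(a)\le\sum_t\bar l_t(a)+\iota/\gamma$. Here $\iota/\gamma=\sqrt{AT\iota}\le T$, so $\sum_t\|\hat l_t\|_1\le2AT$. Substituting into (1) proves (a).

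(b) We always have $D(\mu^+,\nu)\le\eta\|\hat L\|_\infty\le\eta T/\gamma$. An escape in epoch $j$ therefore requires $2^{-j}T>\theta$, so only $O(\iota)$ epochs contain escapes. The number of blocks is at most $T/B+1+O(Q\iota)=O(\iota^2\sqrt{T/A})$.

(c) The first claim follows from the rule for ending a block. By Jensen's inequality, one round multiplies any probability by at most $e^{\eta\langle\mu_t,\hat l_t\rangle}\le e^\gamma$. The second claim follows because $\gamma(B-1)\le1/\iota$. ∎

**Proof of Lemma 2.** An anchor is determined by the epoch number and $A$ rounded cumulative losses, which take $O(A\iota)$ bits. There are $O(\theta\iota T+\iota^2\sqrt{T/A})=O(\iota^2\sqrt{AT})$ segments, each taking $O(\iota^3)$ bits. The current block and segment need $O(A\iota+\iota^3)$ further bits. With Lemma 1(b), this gives the memory bound.

*True random bits.* Suppose first that each segment uses independent uniform bits. The ratio $\varrho_t=\mu_t/\nu$ is at most $e^{1/\iota}\le2$, so
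$$\mathbb E_\nu(\varrho_t-1)^2\le6\,\mathbb E_\nu(\sqrt{\varrho_t}-1)^2\le6D(\mu_t,\nu)\le6\theta.$$
Taylor's theorem then gives $\mathbb E_{\mu_t}\varrho_t^\iota=\mathbb E_\nu\varrho_t^{\iota+1}\le1+20\iota^2\theta$. We also have $\varrho_t^\iota\le e$.

By the choice of the segment length, the likelihood ratio of a segment has $\iota$-th moment at most $e^\iota$ under $\times_t\mu_t$. It therefore exceeds $e^2$ with probability at most $e^{-\iota}$. Consequently, an accepted candidate has a law within total variation distance $e^{-\iota}$ of $\times_t\mu_t$.

Each candidate is accepted with probability at least $(1-e^{-\iota})/e^2\ge1/12$, so all are rejected with probability at most $e^{-\iota}$. Finite precision contributes at most another $e^{-\iota}$. There are at most $NT$ segments, so the joint replay is within distance $3NTe^{-\iota}$ of independent samples from the distributions $\mu_{t,i}$.

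Round each $u_t$ to multiples of $1/T$. This changes the sum in the lemma by at most $2$. By Hoeffding's inequality, the rounded sum exceeds $\sqrt{T\iota}$ in absolute value with probability $O(NT)e^{-\iota}$.

*Short keys.* As in Indyk (2006), we now replace the random bits by pseudorandom ones, one segment at a time. Fix the bits of all other segments. The event above is then decided by a program that reads the segment's $O(T\iota^2)$ bits once. For each candidate, it keeps the logarithm of the likelihood ratio and the partial sum of the rounded $u_t$. Its width is $2^{O(\iota^2)}$. By Lemma 3, a key of $O(\iota^3)$ bits changes the probability of the event by at most $e^{-\iota}$. Summing over the segments completes the proof. ∎

**Proof of Theorem 3.** The analysis of the equilibrium gap follows Mao et al. (2021), with Lemma 2 as an additional step.

*Stage lengths.* The stage lengths grow by factors between $1+1/(2H)$ and $1+1/H$. Hence each pair $(h,s)$ has $O(H\iota)$ stages. If the pair is visited $n\ge1$ times, the sum of $\sqrt T$ over its completed stages is $O(\sqrt{Hn})$. For at most $H$ stages, this is the Cauchy–Schwarz inequality. Otherwise, the sum is $O(H\sqrt{T_{\rm last}})$ and $n\ge HT_{\rm last}/3$. Including the unfinished stage changes only the constant. Summing over states, we get for every $h$
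$$\sum_{\text{stages at step }h}\sqrt T=O(\sqrt{HSK}).\tag{2}$$

*Confidence bounds.* Fix an agent $i$, and let a superscript $k$ refer to the beginning of episode $k$. Suppose that the last completed stage of $(h,s)$ consists of the episodes $k_1,\dots,k_T$. For the analysis only, define
$$\underline V_h^k(s)=\max\Big\{0,\ \frac1T\sum_t\big(r_{h,i}^{k_t}+\underline V_{h+1}^{k_t}(s_{h+1}^{k_t})\big)-b_T\Big\}.$$
Set $\underline V_h^k(s)=0$ if there is no such stage or if $h=H+1$. By induction, $\underline V\le\overline V$.

Neither $\overline V$ nor $\underline V$ depends on the keys, so Lemma 2 applies to functions built from them. Combine it with Lemma 1(a) for the first inequality below, and with the Azuma–Hoeffding inequality for the second. With probability at least $1-p/2$, all agents and completed stages satisfy
$$\max_{a}\frac1T\sum_t\big(r_{h,i}+P_h\overline V_{h+1}^{k_t}\big)(s,a,\tilde{\boldsymbol a}_{t,-i})\le\frac1T\sum_tv_t+b_T,$$
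$$\frac1T\sum_t\big(r_{h,i}+P_h\underline V_{h+1}^{k_t}\big)(s,\tilde{\boldsymbol a}_t)\ge\underline V_h^k(s).$$

Consider the output policy started at $(h,s)$ with index $k$. Backward induction on $h$ shows that its value is at least $\underline V_h^k(s)$. It also shows that no deviation earns more than $\overline V_h^k(s)$. This holds even if the deviating agent is told all earlier indices, because the visit $t$ is drawn afresh at each step.

*Equilibrium gap.* Let $\delta_h^k=(\overline V_h^k-\underline V_h^k)(s_h^k)$. At most $SH$ episodes lie in a first stage at step $h$. All other episodes satisfy
$$\delta_h^k\le\frac1T\sum_t\delta_{h+1}^{k_t}+2b_T+\frac1K.$$
A completed stage of length $T$ is used in this way by at most $(1+1/H)T$ episodes. With (2), this gives
$$\sum_k\delta_h^k\le SH^2+1+\Big(1+\frac1H\Big)\sum_k\delta_{h+1}^k+O\big(\sqrt{H^3SAK\iota}\big).$$
Iterating over $h$, we obtain $\sum_k\delta_1^k=O(SH^3+\sqrt{H^5SAK\iota})$.

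The gap of agent $i$ is at most $\frac1K\sum_k\mathbb E_{s\sim\rho}(\overline V_1^k-\underline V_1^k)(s)$. By the Azuma–Hoeffding inequality, with probability at least $1-p/2$ this exceeds $\frac1K\sum_k\delta_1^k$ by only $O(H\sqrt{\iota/K})$, for all agents. The stated $K$ therefore makes every gap at most $\epsilon$.

*Memory.* By Lemma 2 and (2), all instances of the subroutines together use $O(\iota^5H\sqrt{HSAK})=\widetilde O(H^4SA/\epsilon)$ bits. The counters and the rounded sums that determine $\overline V$ take $O(HS\iota)$ bits.

It remains to handle the episode indices. From step $h$ onward, the output policy depends on $k$ only through its *version*, the total number of stages completed at step $h$ before episode $k$. Each agent keeps the following records.

- For each step, it stores the list of states in the order in which their stages were completed. Given a version, this identifies the last completed stage of every state.
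- For each completion at step $1$, it stores the episode number. This converts the initial draw of $k$ into a version.
- For each completion at step $h+1\ge2$, it stores the current visit counts of all $S$ states at step $h$. The version at step $h+1$ that follows the $v$-th visit to $(h,s)$ is the number of these records in which the count of $s$ is less than $v$.

The first two records take $\widetilde O(H^2S)$ bits. The third takes $\widetilde O(H^2S^2)$ bits and is empty when $H=1$. ∎
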